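\documentclass[review,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\DeclareMathOperator{\sinc}{sinc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Gaussian Autoregressive Jitter and Stable Sampling: A Short Proof of Almost Sure Failure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gerosa and Eriksson proved that the integer lattice, perturbed by a stationary Gaussian autoregressive process of order one (AR(1)) with parameter \(0<\varphi<1\), is almost surely not a stable sampling set for the Paley-Wiener space \(\mathrm{PW}_{[-1/2,1/2]}\). We give a short, self-contained proof of their theorem that does not estimate the probability of any rare event. The infimum of the sampled energies of the integer translates of \(\sinc\) is almost surely constant. This constant is zero because finitely many sampling instants can be moved arbitrarily far without affecting almost sure statements. For the same jitter, the argument also shows that oversampling does not restore stability and that the upper frame (Bessel) bound for \(\mathrm{PW}_{[-1/2,1/2]}\) fails almost surely.
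\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

An analog-to-digital converter records the values of a waveform at instants set by a clock. If the waveform has finite energy and spectrum in \([-1/2,1/2]\), and the clock ticks exactly at the integers, then the energy of the samples equals that of the waveform. Small timing errors are harmless: by Kadec's theorem the two energies remain comparable when the instants \(t_n\) satisfy \(\sup_n|t_n-n|<1/4\), see Chapter 10 in \cite{higgins}.

The errors of a physical clock, known as \emph{jitter}, are random and correlated in time. Gerosa and Eriksson \cite{GE} study the model in which the sampling instants are
\begin{equation}\label{eq:model}
\theta_n\coloneqq n+\xi_n,\qquad \xi_n\coloneqq\sum_{k=0}^\infty\varphi^k\epsilon_{n-k},\qquad n\in\mathbb Z,
\end{equation}
where \(0<\varphi<1\) and the \emph{innovations} \(\epsilon_n\) are independent \(\mathcal N(0,\sigma_\epsilon^2)\) variables with \(\sigma_\epsilon>0\). We refer to their paper for the engineering background. Their main result (Theorem 2 in \cite{GE}) is that, with probability one, there are bandlimited signals of unit energy whose samples at the \(\theta_n\) have arbitrarily small energy. This note gives a simpler proof of that result.

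\subsection{Basic definitions}

The Fourier transform is normalized as \(\mathcal F(s)(u)=\int s(x)e^{-2\pi iux}\,dx\). Let \(B\subseteq\mathbb R\) be a set of finite positive Lebesgue measure \(|B|\).

\begin{definition}[Paley-Wiener space]
\(\mathrm{PW}_B\) consists of the continuous functions \(s\in L^2(\mathbb R)\) for which \(\mathcal F(s)\) is supported in the closure of \(B\).
\end{definition}

\begin{definition}[Stable sampling]\label{def:stable}
The points \(\{t_n\}_{n\in\mathbb Z}\) form a \emph{stable sampling set} for \(\mathrm{PW}_B\) if there is \(K<\infty\) such that
\[
\|s\|_2^2\le K\sum_{n\in\mathbb Z}|s(t_n)|^2\qquad\text{for all }s\in\mathrm{PW}_B.
\]
They satisfy the \emph{upper frame (Bessel) bound} if there is \(C<\infty\) such that \(\sum_n|s(t_n)|^2\le C\|s\|_2^2\) for all \(s\in\mathrm{PW}_B\).
\end{definition}

As in \cite{GE}, stability refers to the first inequality alone.

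\subsection{Symbols and notations}\label{sec:notation}

Boldface letters denote two-sided sequences, such as \(\boldsymbol\xi=(\xi_n)_{n\in\mathbb Z}\). We write
\[
\sinc(x)\coloneqq\int_{-1/2}^{1/2}e^{2\pi ixu}\,du=\frac{\sin(\pi x)}{\pi x}.
\]
Every translate of \(\sinc\) lies in \(\mathrm{PW}_{[-1/2,1/2]}\) and has norm \(1\). The sampled energy of the translate centered at \(m\in\mathbb Z\) is
\begin{equation}\label{eq:Z}
Z_m\coloneqq\sum_{n\in\mathbb Z}\sinc^2(\theta_n-m)\in[0,\infty].
\end{equation}

We regard all random variables as functions of \(\boldsymbol\epsilon\in\mathbb R^{\mathbb Z}\), restricted to the set where \(\sum_{k\ge0}\varphi^k|\epsilon_{-k}|<\infty\). This set has probability one because \(\mathbb E|\epsilon_0|<\infty\). It is preserved by the shift \((T\boldsymbol\epsilon)_n\coloneqq\epsilon_{n+1}\) and by changes of finitely many coordinates, and on it all the series in \eqref{eq:model} converge absolutely.

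We use the textbook fact that an i.i.d.\ sequence is \emph{ergodic}: a measurable function \(F(\boldsymbol\epsilon)\) with values in \([0,\infty]\) and \(F\circ T=F\) is almost surely constant.\footnote{See Chapter 20 in \cite{klenke}. For completeness, let \(A=\{F\le x\}\) and \(\delta>0\), and choose an event \(A'\) depending on finitely many coordinates with \(\mathbb P(A\triangle A')\le\delta\). For large \(j\), the event \(T^{-j}A'\) is independent of \(A'\) and approximates \(A=T^{-j}A\) equally well. Thus \(|\mathbb P(A)-\mathbb P(A)^2|\le4\delta\), and so \(\mathbb P(A)\in\{0,1\}\).}

\subsection{Motivations}

Independent random perturbations of sampling sets were studied by Seip and Ulanovskii \cite{SU} and by Chistyakov and Lyubarskii \cite{CL}. Bass and Gr\"ochenig proved that points drawn independently and uniformly from each unit cube almost surely fail to sample stably (Proposition 2.2 in \cite{BG}). Their counterexamples are translates of one function, placed where a long run of points happens to lie close to its zeros.

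The proof in \cite{GE}, which is the only one we know for the model \eqref{eq:model}, carries this construction over to correlated jitter. It starts from a decaying bandlimited function that vanishes on \(2\mathbb Z\) and has bounded derivative. The explicit AR(1) precision matrix gives a lower bound \(e^{-O(N\log N)}\) for the probability that \(4N+2\) consecutive points lie near those zeros. This is compared with an upper bound \(O(e^{-cN^2})\) for the probability that one of the remaining points strays too far. Finally, mixing of the Gaussian process ensures that the good pattern occurs at some even shift.

We keep two ideas from these works: testing stability on translates of a single function \cite{BG}, and reaching probability one through ergodicity \cite{GE}. The difference is that we apply ergodicity \emph{first}. The problem then becomes that of identifying a constant, for which only null sets matter, and the pattern of zeros, the precision matrix and both probability estimates are no longer needed.

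Identifying an almost sure constant by modifying finitely many coordinates is the ``finite energy'' argument of Newman and Schulman \cite{NS} in percolation. Holroyd and Soo \cite{HS} develop the corresponding notions for point processes. The modification we use (Lemma \ref{lemma:move}) is an elementary case of the Cameron-Martin theorem \cite{CM}, and we prove it directly.

\subsection{Contributions}

For the Gaussian AR(1) model \eqref{eq:model}, this note contains:
\begin{itemize}
\item a short proof of the full statement of Theorem 2 in \cite{GE}, with integer translates of \(\sinc\) as the counterexamples (Theorem \ref{thm:main});
\item an extension to every sampling period and every spectrum \(B\) of finite positive measure, valid also for i.i.d.\ integrable innovations with an everywhere positive density (Proposition \ref{prop:over});
\item a proof that the upper frame bound for \(\mathrm{PW}_{[-1/2,1/2]}\) fails almost surely, which answers a question from the conclusions of \cite{GE} (Proposition \ref{prop:bessel}).
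\end{itemize}

\section{Local translations and global stability failure}\label{sec:main}

We need two observations. The first is that the samples of \(\sinc\) have finite energy.

\begin{lemma}\label{lemma:finite}
\(\mathbb E[Z_0]=1\). In particular, \(Z_0<\infty\) almost surely.
\end{lemma}

\begin{proof}
The numbers \(\sinc(n+x)\), \(n\in\mathbb Z\), are the Fourier coefficients of \(u\mapsto e^{2\pi ixu}\) on \([-1/2,1/2]\), so \(\sum_n\sinc^2(n+x)=1\) for every real \(x\) by Parseval's identity. Each \(\xi_n\) has the law of \(\xi_0\), and Tonelli's theorem gives \(\mathbb E[Z_0]=\mathbb E\bigl[\sum_n\sinc^2(n+\xi_0)\bigr]=1\).
\end{proof}

The second is that almost sure properties survive when finitely many sampling instants are moved.

\begin{lemma}\label{lemma:move}
Let \(\mathbf h\) be a deterministic real sequence with finite support, and let \(E\subseteq\mathbb R^{\mathbb Z}\) be a Borel set. If \(\boldsymbol\xi\in E\) almost surely, then \(\boldsymbol\xi+\mathbf h\in E\) almost surely.
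\end{lemma}

\begin{proof}
The sequence \(c_n\coloneqq h_n-\varphi h_{n-1}\) has finite support, and \(\sum_{k\ge0}\varphi^kc_{n-k}=h_n\) by telescoping. Hence replacing \(\boldsymbol\epsilon\) by \(\boldsymbol\epsilon+\mathbf c\) turns \(\boldsymbol\xi\) into \(\boldsymbol\xi+\mathbf h\). If \(p>0\) is the density of \(\epsilon_0\), the law of \(\boldsymbol\epsilon+\mathbf c\) has density \(\prod_{n:\,c_n\ne0}p(x_n-c_n)/p(x_n)\) with respect to the law of \(\boldsymbol\epsilon\). So whatever holds almost surely for \(\boldsymbol\epsilon\) holds almost surely for \(\boldsymbol\epsilon+\mathbf c\).
\end{proof}

The theorem of Gerosa and Eriksson now follows by sending a block of points to infinity.

\begin{theorem}\label{thm:main}
Let \(\theta_n\) be given by \eqref{eq:model}, with \(0<\varphi<1\) and \(\sigma_\epsilon>0\). With probability one there are nonzero signals \(s_k\in\mathrm{PW}_{[-1/2,1/2]}\), depending on the outcome, such that
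\[
\sum_{n\in\mathbb Z}|s_k(\theta_n)|^2\le\frac{\|s_k\|_2^2}{k}\qquad\text{for all }k\ge1.
\]
Hence \(\{\theta_n\}\) is almost surely not a stable sampling set for \(\mathrm{PW}_{[-1/2,1/2]}\).
\end{theorem}

\begin{proof}
Since \(\theta_n\circ T=\theta_{n+1}-1\), we have \(Z_m\circ T=Z_{m+1}\). By ergodicity, \(\inf_mZ_m\) is almost surely equal to a constant \(a\in[0,\infty]\). In particular, \(a\le Z_0=\sum_n\sinc^2(n+\xi_n)\) almost surely. Given positive integers \(N\) and \(t\), apply Lemma \ref{lemma:move} to this inequality, with \(h_n=t\) for \(|n|\le N\) and \(h_n=0\) otherwise. We obtain, almost surely,
\begin{equation}\label{eq:key}
a\le\sum_{|n|\le N}\sinc^2(\theta_n+t)+\sum_{|n|>N}\sinc^2(\theta_n).
\end{equation}
There are countably many pairs \((N,t)\), so we can fix an outcome for which \eqref{eq:key} holds for all of them and, by Lemma \ref{lemma:finite}, \(Z_0<\infty\). Let \(t\to\infty\): the first sum has finitely many terms and tends to \(0\). Then let \(N\to\infty\): the second sum is the tail of a convergent series and tends to \(0\). Therefore \(a=0\).

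Thus, almost surely, for every \(k\) there is an integer \(m_k\) with \(Z_{m_k}\le1/k\). The unit-norm signals \(s_k\coloneqq\sinc(\cdot-m_k)\) have the required property.
\end{proof}

\begin{remark}
Moving the block opens a hole in the sampling set. Holes are also the mechanism in the Poisson case (Proposition 2.3 in \cite{BG}), where they are combined with Landau's density theorem to rule out the \emph{two-sided} sampling inequality. That conclusion would not suffice here, because Theorem \ref{thm:main} denies the lower inequality on its own and so requires control of the samples outside the hole. In \eqref{eq:key} this control is automatic, since those samples have not been changed.
\end{remark}

\section{Oversampling and the upper frame bound}\label{sec:further}

This section is not needed for Theorem \ref{thm:main}. It records two further consequences of the same argument. The first shows that neither the critical sampling rate nor Gaussianity is responsible for the instability.

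\begin{proposition}\label{prop:over}
Let \(\xi_n\) be defined as in \eqref{eq:model}, with \(0<\varphi<1\) and i.i.d.\ innovations that have an everywhere positive density and satisfy \(\mathbb E|\epsilon_0|<\infty\). Let \(T_s>0\) and \(0<|B|<\infty\). Then \(\{T_sn+\xi_n\}\) is almost surely not a stable sampling set for \(\mathrm{PW}_B\).
\end{proposition}

\begin{proof}
Rescaling time replaces \(\epsilon_n\) by \(\epsilon_n/T_s\) and \(B\) by \(T_sB\), so we may assume \(T_s=1\). Sections \ref{sec:notation} and \ref{sec:main} use only the properties of the innovations assumed here. Choose \(j\in\mathbb Z\) such that \(B'\coloneqq B\cap[j,j+1]\) has positive measure, and set
\[
f(x)\coloneqq|B'|^{-1/2}\int_{B'}e^{2\pi ixu}\,du.
\]
The translates of \(f\) lie in \(\mathrm{PW}_B\) and have norm \(1\). Parseval's identity on \([j,j+1]\) gives \(\sum_n|f(n+x)|^2=1\) for every real \(x\), and \(f(x)\to0\) as \(x\to\infty\) by the Riemann-Lebesgue lemma. These are the only properties of \(\sinc\) that we used, so the proofs of Lemma \ref{lemma:finite} and Theorem \ref{thm:main} apply with \(|f|^2\) in place of \(\sinc^2\).
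\end{proof}

The second is obtained by gathering the block at the origin instead of sending it away.

\begin{proposition}\label{prop:bessel}
Under the assumptions of Theorem \ref{thm:main}, \(\sup_mZ_m=\infty\) almost surely. Hence \(\{\theta_n\}\) almost surely violates the upper frame bound for \(\mathrm{PW}_{[-1/2,1/2]}\).
\end{proposition}

\begin{proof}
By ergodicity, \(\sup_mZ_m\) is almost surely equal to a constant \(b\in[0,\infty]\), and \(Z_0\le b\) almost surely. By Lemma \ref{lemma:move}, with probability one
\[
\sum_{|n|\le N}\sinc^2(\theta_n+h_n)\le b
\]
for all \(N\) and all rational \(h_{-N},\dots,h_N\). Fix such an outcome and let each \(h_n\) tend to \(-\theta_n\). This gives \(2N+1\le b\) for every \(N\), so \(b=\infty\).
\end{proof}

\section{Conclusions and future work}

The instability of the Gaussian AR(1)-jittered lattice follows from Parseval's identity, the ergodicity of the innovations, and the fact that translating finitely many innovations preserves null sets. The same argument covers oversampling and disproves the upper frame bound.

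The proof is qualitative: it does not say how far from the origin one must go to find a poorly sampled translate of \(\sinc\). It would be useful to determine the rate at which \(\min_{|m|\le M}Z_m\) tends to zero as \(M\to\infty\), and its dependence on \(\varphi\), and to compare it with the finite-dimensional conditioning bounds of \cite{GE}.

\end{document}
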